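# A Short Proof of the Dey–Richard Facet Theorems for Infinite Group Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main results of Dey and Richard on the two-dimensional infinite group problem. These state that an aggregated one-row valid function is a facet exactly when the one-row function is, that every continuous piecewise linear facet with two gradients arises in this way, and that an explicit family of three-gradient functions consists of facets. The central step is an identity for the support function of a simplex. It shows that a continuous piecewise linear minimal function on $\mathbb R^n/\mathbb Z^n$ is a facet whenever its gradients are $n+1$ affinely independent vectors. This also reproves the $(n+1)$-slope theorem of Basu, Hildebrand, Köppe and Molinaro, without the Knaster–Kuratowski–Mazurkiewicz lemma and without a system of equations for the gradients.

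## 1 Introduction.

The infinite group problem of Gomory and Johnson [8, 9] turns rows of a simplex tableau into cutting planes, and its facets are the strongest cuts of this kind. Dey and Richard [6] obtained the first families of facets for two rows. Their main result has three parts.

- **(A)** If $\zeta$ is a continuous piecewise linear valid function for one row and $(\lambda_1,\lambda_2)\in\mathbb Z^2\setminus\{0\}$, then $\zeta(\lambda_1x+\lambda_2y)$ is a facet if and only if $\zeta$ is a facet, for matching right-hand sides [6, Theorem 39].
- **(B)** Every continuous piecewise linear two-row facet with exactly two gradients has this form [6, Theorem 42].
- **(C)** For every right-hand side in $(0,1)^2$, an explicit three-gradient function $\psi$ is a facet [6, Theorem 48].

The proofs in [6] use a two-dimensional Interval Lemma and a finite test for subadditivity, which is applied to $\psi$ through a long case analysis. Two other routes to (C) have appeared since. Dey and Richard [7] recovered $\psi$ from their sequential-merge operation, for which they proved a general facet theorem. Cornuéjols and Molinaro [5] extended the Gomory–Johnson two-slope theorem to the plane, and Basu, Hildebrand, Köppe and Molinaro [4] extended it to every dimension; see also the surveys [1, 3].

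The argument of [4] is the closest to ours. Given $\phi$, it considers a competitor $\theta$ that is tight wherever $\phi$ is, and proceeds in three stages. It shows that $\theta$ is piecewise linear on the cells of $\phi$. It then uses the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma to set up a linear system for the gradients of $\theta$. Finally, it proves that this system has only one solution.

We show that the last two stages can be dropped and the first shortened. When the gradients of $\phi$ are the vertices of a simplex, identity (2) below shows that near the origin $\theta$ is a multiple of $\phi$ plus a linear function. This relation spreads to the whole space. Periodicity then removes the linear function, and normalization fixes the multiple. The only outside result we use about group problems is the classical existence and characterization of minimal functions.

In §2 we fix the definitions. In §3 we prove the facet criterion, Theorem 6, and deduce the theorem of [4] in Corollary 7. In §4 we prove (A) and (B) as Theorems 9 and 10. Our proof of (A) needs neither continuity nor piecewise linearity. In §5 we prove (C) as Theorem 14, including the validity of $\psi$, for which we use the composition idea of [7]. In §6 we pass to the mixed integer problem, and we conclude in §7.

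## 2 The group problem and its valid inequalities.

This section collects the standard notions that we need. Let $n\ge1$ and $I^n=\mathbb R^n/\mathbb Z^n$, and fix a right-hand side $r\in I^n\setminus\{0\}$. We identify functions on $I^n$ with $\mathbb Z^n$-periodic functions on $\mathbb R^n$.

**Definition 1 (Valid function)** *A solution of the group problem is a finite multiset $[u_1,\dots,u_m]$ of elements of $I^n$ with sum $r$. Its $\phi$-value is $\sum_k\phi(u_k)$. A function $\phi:I^n\to\mathbb R_+$ is valid if $\phi(0)=0$, $\phi(r)=1$, and every solution has $\phi$-value at least $1$. The set of solutions of $\phi$-value exactly $1$ is denoted $P(\phi)$.*

**Definition 2 (Facet)** *A valid function $\phi$ is a facet if every valid $\theta$ with $P(\theta)\supseteq P(\phi)$ satisfies $P(\theta)=P(\phi)$. It is a strong facet if every such $\theta$ equals $\phi$.*

The first notion is that of [6], and the second implies it. In [3, 11] they are called weak facet and facet, respectively. We treat both.

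A valid function is *minimal* if no other valid function lies below it pointwise. A function $\phi$ is *subadditive* if $\phi(u+v)\le\phi(u)+\phi(v)$ for all $u,v$, and *additive at* $(u,v)$ if equality holds for this pair. It is *symmetric* if $\phi(u)+\phi(r-u)=1$ for all $u$. The following theorem is classical; see [8] and [4, Theorems 1 and 2].

**Theorem 3** *Below every valid function there is a minimal one. A function $\phi:I^n\to\mathbb R_+$ with $\phi(0)=0$ is valid and minimal if and only if it is subadditive and symmetric.* □

The next lemma is also known. Its first part appears in [11, Lemma 5.1], and its second part underlies the Facet Theorem of [9].

**Lemma 4**

1. *Every facet is minimal.*
2. *Let $\phi$ be minimal and let $\theta$ be valid with $P(\theta)\supseteq P(\phi)$. Then $\theta$ is symmetric, subadditive, and additive at every pair at which $\phi$ is additive.*

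**Proof:** For part 1, let $\phi$ be a facet and let $\theta\le\phi$ be minimal. Then $P(\theta)\supseteq P(\phi)$, so these sets are equal. Each $[u,r-u]$ lies in $P(\theta)$ and hence in $P(\phi)$. As $\theta\le\phi$, this forces $\theta(u)=\phi(u)$.

For part 2, each $[u,r-u]$ lies in $P(\phi)$, so $\theta$ is symmetric. The solution $[u,v,r-u-v]$ therefore has $\theta$-value $1+\theta(u)+\theta(v)-\theta(u+v)$, and the same formula holds for $\phi$. The $\theta$-value is at least $1$, and it equals $1$ whenever the $\phi$-value does. □

## 3 Facets whose gradients form a simplex.

In this section we prove the facet criterion. We call a function $\phi$ on $I^n$ *piecewise linear* if it is continuous and $\mathbb R^n$ is covered by full-dimensional polyhedra, called *cells*, such that $\phi$ is affine on each cell and each bounded set meets only finitely many cells. Every segment then splits into finitely many subsegments, each contained in a cell. By periodicity, $\phi$ has finitely many distinct gradients $g_0,\dots,g_k$ on its cells. We put
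$$p(u)=\max_i\, g_i^Tu .$$

**Lemma 5** *Let $\phi$ be minimal and piecewise linear.*

1. *In a neighborhood of the origin, $\phi=p$.*
2. *If $g_0^Td=\dots=g_k^Td$ for some $d\neq0$, then $\phi$ is constant on every line parallel to $d$.*

**Proof:** Adding the increments of $\phi$ along the segment from $x$ to $x+u$ gives
$$\phi(x+u)-\phi(x)\le p(u)\qquad\text{for all }x,u\in\mathbb R^n. \tag{1}$$
In particular $\phi\le p$. Choose $x_i$ in the interior of a cell with gradient $g_i$. For small $u$, subadditivity gives $\phi(u)\ge\phi(x_i+u)-\phi(x_i)=g_i^Tu$ for every $i$. This proves part 1.

For part 2, apply (1) in both directions between $x$ and $x+sd$. This gives $\phi(x+sd)-\phi(x)=s\,g_0^Td$ for all $s\in\mathbb R$. Since $0\le\phi\le1$, we have $g_0^Td=0$. □

**Theorem 6** *Let $\phi$ be a minimal piecewise linear function on $I^n$ whose gradients are $n+1$ affinely independent vectors $g_0,\dots,g_n$. Then $\phi$ is a strong facet.*

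**Proof:** Let $d_1,\dots,d_n$ be the basis dual to $g_0-g_1,\dots,g_0-g_n$, and let $d_0=-(d_1+\dots+d_n)$. Any $n$ of these $n+1$ vectors form a basis. Put
$$a_j(u)=p(u)-g_j^Tu\ \ge 0 .$$
For $j\ge1$, the $j$th coordinate of $u$ in the basis $d_1,\dots,d_n$ is $(g_0-g_j)^Tu=a_j(u)-a_0(u)$. Therefore
$$u=\sum_{j=0}^n a_j(u)\,d_j . \tag{2}$$

Let $C_i=\{u : g_i^Tu\ge g_j^Tu\text{ for all }j\}$. These convex cones cover $\mathbb R^n$, and $a_i$ vanishes on $C_i$. For fixed $j$, the definition of $d_j$ shows that the numbers $g_i^Td_j$ with $i\ne j$ all equal $g_j^Td_j+1$. Hence $d_j\in C_i$ whenever $i\ne j$. By Lemma 5,
$$\phi(u)=g_i^Tu\qquad\text{for all small }u\in C_i. \tag{3}$$

Now let $\theta$ be valid with $P(\theta)\supseteq P(\phi)$. We show in two steps that $\theta=\phi$.

*Step 1: near the origin.* By (3) and Lemma 4, $\theta$ is additive at every pair of small vectors that lie in a common cone $C_i$. In particular, $s\mapsto\theta(sd_j)$ is additive on some interval $[0,\epsilon]$. It is thus linear on the rational multiples of $\epsilon$ in this interval. It is also nondecreasing, because $\theta\ge0$. Hence there is a constant $\gamma_j$ with $\theta(sd_j)=\gamma_js$ on $[0,\epsilon]$.

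Let $u$ be small, say $u\in C_i$. The $i$th term of (2) vanishes, so all terms and partial sums of (2) lie in $C_i$. They have norm $O(\|u\|)$. Applying $\theta$ to (2) therefore gives
$$\theta(u)=\sum_j\gamma_j\,a_j(u)=\alpha\,\phi(u)-q^Tu,\qquad\text{where }\ \alpha=\sum_j\gamma_j,\quad q=\sum_j\gamma_jg_j. \tag{4}$$

*Step 2: everywhere.* Define $\delta(x)=\theta(x)-\alpha\phi(x)+q^Tx$ on $\mathbb R^n$. By (4), $\delta$ vanishes near the origin. By Lemma 4, it is additive wherever $\phi$ is. It is also continuous, since subadditivity gives
$$|\theta(x+u)-\theta(x)|\le\max\{\theta(u),\theta(-u)\},$$
and the right side tends to $0$ with $u$ by (4).

Let $x$ be interior to a cell with gradient $g_i$, and let $y$ be close to $x$. Expand $y-x$ in the basis $\{d_j:j\ne i\}$ and separate the positive and negative coefficients. This gives small $u,v\in C_i$ with $x+u=y+v$. This common point lies in the cell, as do $x$ and $y$. By (3), $\phi$ is additive at $(x,u)$ and at $(y,v)$. Since $\delta(u)=\delta(v)=0$, we obtain
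$$\delta(x)=\delta(x+u)=\delta(y+v)=\delta(y).$$

Thus $\delta$ is locally constant on the interior of each cell. By continuity it is constant on each cell, and hence along every segment. So $\delta\equiv\delta(0)=0$, and $\theta(x)=\alpha\phi(x)-q^Tx$ for all $x\in\mathbb R^n$. Both $\theta$ and $\phi$ vanish on $\mathbb Z^n$, so $q=0$. Both equal $1$ at $r$, so $\alpha=1$. □

Carrying information from the origin to all cells with the same gradient, as in Step 2, goes back to Gomory and Johnson and is also done in [4]. The saving comes from Step 1, which leaves only $\alpha$ and $q$ to be determined. That step is a functional form of the classical fact that a simplex is indecomposable under Minkowski addition; see Shephard [12].

The theorem of [4], which contains that of [5], follows at once.

**Corollary 7** *Let $\phi$ be a minimal piecewise linear function on $I^n$ with at most $n+1$ gradients. Assume there is no $d\ne0$ such that $\phi$ is constant on every line parallel to $d$. Then $\phi$ has exactly $n+1$ gradients and is a strong facet.*

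**Proof:** By Lemma 5, no affine hyperplane contains all the gradients. They are therefore $n+1$ affinely independent vectors, and Theorem 6 applies. □

## 4 Facets obtained by aggregation.

We now prove (A) and (B), beginning with the construction of [6, §6].

**Construction 8** *Let $\zeta$ be valid on $I^1$ with right-hand side $c$, and let $\lambda\in\mathbb Z^2\setminus\{0\}$. Define $\Lambda:I^2\to I^1$ by $\Lambda(u)=\lambda^Tu$. Put $\tau=\zeta\circ\Lambda$, with any right-hand side $r$ such that $\Lambda(r)=c$.*

The point of the next proof is that nonnegativity alone makes a competitor vanish on the kernel of $\Lambda$. Similar observations are used for finite kernels in [6, Theorem 30] and for the integer lattice in [2, Proposition 4.4]. Related reductions of dimension are discussed in [3, §3.3].

**Theorem 9** *The function $\tau$ of Construction 8 is a facet if and only if $\zeta$ is a facet. The same holds for strong facets.*

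**Proof:** The map $\Lambda$ is a surjective homomorphism. Applied term by term, it maps the solutions for $r$ onto the solutions for $c$. Indeed, to lift $[v_1,\dots,v_m]$, choose preimages $u_1,\dots,u_{m-1}$ of the first $m-1$ terms and put $u_m=r-\sum_{k<m}u_k$. It follows that a function $\eta$ on $I^1$ is valid if and only if $\eta\circ\Lambda$ is valid, and that $P(\eta\circ\Lambda)$ is the full preimage of $P(\eta)$. Hence $\eta\mapsto\eta\circ\Lambda$ is an injection
$$\{\eta\text{ valid}:P(\eta)\supseteq P(\zeta)\}\longrightarrow\{\theta\text{ valid}:P(\theta)\supseteq P(\tau)\}, \tag{5}$$
and $P(\eta)=P(\zeta)$ if and only if $P(\eta\circ\Lambda)=P(\tau)$. This proves the "only if" statements.

For the converses, it suffices to show that (5) is onto when $\zeta$ is a facet. In that case $\zeta$ is minimal by Lemma 4, so $\tau$ is minimal by Theorem 3. Let $\theta$ belong to the right side of (5), and let $v\in\ker\Lambda$. The solution $[r,v,-v]$ lies in $P(\tau)$, so $\theta(v)+\theta(-v)=0$ and therefore $\theta(v)=0$. Since $\tau$ is additive at $(u,v)$ for every $u$, Lemma 4 gives $\theta(u+v)=\theta(u)$. Thus $\theta=\eta\circ\Lambda$ for some $\eta$. By the first paragraph, $\eta$ belongs to the left side of (5). □

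The next theorem contains (B), as well as [6, Corollary 43].

**Theorem 10** *Every minimal piecewise linear function $\phi$ on $I^2$ with exactly two gradients is a strong facet, and is obtained by Construction 8 from a piecewise linear strong facet $\zeta$. In particular, this applies to every piecewise linear facet on $I^2$ with exactly two gradients.*

**Proof:** Let $\lambda=g_1-g_0$. By Lemma 5, $\phi$ is constant on the lines orthogonal to $\lambda$. So $\phi(u)=\zeta(\lambda^Tu)$ for a continuous piecewise linear $\zeta:\mathbb R\to\mathbb R_+$ with exactly two slopes.

The function $\zeta$ vanishes on the nonzero group $H=\lambda^T\mathbb Z^2$, but not on all of $\mathbb R$. Hence $H$ is not dense in $\mathbb R$, and so it is cyclic. Rescale $\lambda$ and the argument of $\zeta$ so that $H=\mathbb Z$. Then $\lambda\in\mathbb Z^2$ and $\zeta$ is $1$-periodic.

The point $c=\lambda^Tr$ is nonzero in $I^1$, because $\zeta(c)=1$. From $\phi$, the function $\zeta$ inherits subadditivity and symmetry with respect to $c$, so it is minimal. It is a strong facet by Theorem 6 with $n=1$, and then so is $\phi$ by Theorem 9. The last assertion follows from Lemma 4. □

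## 5 The three-gradient facets.

To prove (C), we need only show that $\psi$ is minimal and read off its gradients. Both tasks are easy once $\psi$ is written as one rounding function applied after another. This is the sequential-merge idea of [7]. We give the full verification.

For $0<c<1$, let
$$G_c(s)=\lfloor s\rfloor+\min\Big\{1,\ \frac{s-\lfloor s\rfloor}{c}\Big\}$$
be the usual mixed integer rounding function. It is continuous, equals $s/c$ on $[0,c]$, equals $1$ on $[c,1]$, and satisfies $G_c(s+1)=G_c(s)+1$. In particular it is nondecreasing, and $G_c(s)\ge s$.

**Lemma 11** *The function $G_c$ is subadditive, and $G_c(s)+G_c(c-s)=1$ for all $s\in\mathbb R$.*

**Proof:** We have
$$G_c(s)=\min_{m\in\mathbb Z}\Big(m+\frac{\max\{s-m,0\}}{c}\Big),$$
since the minimum is attained at $\lfloor s\rfloor$ or $\lfloor s\rfloor+1$. If $m$ and $m'$ attain the minima for $s$ and $s'$, then using $m+m'$ for $s+s'$ proves subadditivity. The sum $G_c(s)+G_c(c-s)$ is $1$-periodic. It equals $s/c+(c-s)/c$ on $[0,c]$, and $1+0$ on $[c,1]$. □

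**Construction 12** *Let $r=(f_1,f_2)\in(0,1)^2$ and $D=1+f_1-f_2$. For $(x,y)\in\mathbb R^2$, put*
$$z(x,y)=y+G_{1-f_1}(-x),\qquad \psi(x,y)=\frac{x-y+G_{f_2}(z(x,y))}{D}. \tag{6}$$

Increasing $x$ by $1$ lowers $z$ by $1$, and increasing $y$ by $1$ raises $z$ by $1$. So $\psi$ is a continuous function on $I^2$.

We check that it is the function of [6, Construction 44]. On the unit square, $z=y$ when $x\le f_1$, and $z=y-(x-f_1)/(1-f_1)$ when $x\ge f_1$. With $e=f_1+(1-f_1)(1-f_2)$, the square splits into five cells.

| Cell | Conditions | Vertices | $G_{f_2}(z)$ |
|---|---|---|---|
| $R_1$ | $x\le f_1,\ 0\le z\le f_2$ | $(0,0),(f_1,0),(f_1,f_2),(0,f_2)$ | $y/f_2$ |
| $R_2$ | $f_2\le z\le1$ | $(0,f_2),(f_1,f_2),(e,1),(0,1)$ | $1$ |
| $R_3$ | $x\ge f_1,\ 0\le z\le f_2$ | $(f_1,0),(1,1),(e,1),(f_1,f_2)$ | $z/f_2$ |
| $R_4$ | $x\ge f_1,\ f_2-1\le z\le0$ | $(f_1,0),(e,0),(1,f_2),(1,1)$ | $0$ |
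| $R_5$ | $x\ge f_1,\ -1\le z\le f_2-1$ | $(e,0),(1,0),(1,f_2)$ | $(z+1)/f_2-1$ |

Substituting the last column into (6) gives exactly the five affine pieces listed in [6, §7]. (In the preprint of [6], the vertex $(1,f_2)$ is misprinted as $(1,1-f_2)$. Continuity of the listed pieces requires $(1,f_2)$, which is also the point used in the proofs there.)

**Proposition 13** *The function $\psi$ is valid and minimal.*

**Proof:** We have $\psi(0)=0$, and $\psi\ge0$ because $G_{f_2}(z)\ge z\ge y-x$. By Lemma 11, $z$ is subadditive. Since $G_{f_2}$ is nondecreasing and subadditive,
$$G_{f_2}(z(u+v))\le G_{f_2}(z(u)+z(v))\le G_{f_2}(z(u))+G_{f_2}(z(v)).$$
So $\psi$ is subadditive.

Lemma 11 with $c=1-f_1$, followed by a shift by $1$, gives $G_{1-f_1}(-x)+G_{1-f_1}(x-f_1)=0$. Hence $z(u)+z(r-u)=f_2$. Lemma 11 with $c=f_2$ now gives
$$\psi(u)+\psi(r-u)=\frac{f_1-f_2+1}{D}=1 .$$
Theorem 3 applies. □

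**Theorem 14** *For every $(f_1,f_2)\in(0,1)^2$, the function $\psi$ is a strong facet, and hence a facet.*

**Proof:** By the table, the gradients of $G_{f_2}\circ z$ are
$$(0,0),\qquad\Big(0,\frac1{f_2}\Big),\qquad\Big(-\frac1{(1-f_1)f_2},\frac1{f_2}\Big).$$
These three points are not collinear. The gradients of $\psi$ are obtained by adding $(1,-1)$ and dividing by $D$, so they are affinely independent too. The result follows from Proposition 13 and Theorem 6. □

## 6 Continuous variables.

Dey and Richard also extend their facets to the mixed integer problem [6, §8]. We show that this step follows from Lemmas 4 and 5.

Let $J^n=\{w\in\mathbb R^n:\|w\|_\infty=1\}$. A *mixed solution* is a finite representation
$$r=\sum_k u_k+\sum_l s_lw_l\quad\text{in }I^n,\qquad u_k\in I^n,\ w_l\in J^n,\ s_l>0 .$$
Its value under a pair of functions $\theta:I^n\to\mathbb R_+$ and $\mu:J^n\to\mathbb R_+$ is $\sum_k\theta(u_k)+\sum_l s_l\mu(w_l)$. The pair is *valid* if $\theta$ is valid and every mixed solution has value at least $1$. Facets and strong facets are defined as in Definition 2, using mixed solutions.

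For a minimal piecewise linear $\phi$, Lemma 5 shows that $p(w)=\lim_{h\to0^+}\phi(hw)/h\ge0$. This is Johnson's coefficient [10], which is the one used in [6].

**Proposition 15** *If $\phi$ is a piecewise linear facet (respectively, strong facet), then $(\phi,p)$ is a facet (respectively, strong facet) of the mixed integer problem.*

**Proof:** Given a mixed solution, replace each term $s_lw_l$ by $N$ copies of $s_lw_l/N$. The result is a solution in the sense of Definition 1. By Lemma 5, for large $N$ its $\phi$-value equals the original $(\phi,p)$-value. So $(\phi,p)$ is valid.

Let $(\theta,\mu)$ be a valid pair that is tight wherever $(\phi,p)$ is. Then $P(\theta)\supseteq P(\phi)$, and $\theta$ is symmetric by Lemma 4. For small $h>0$, the mixed solution $r=(r-hw)+hw$ is tight for $(\phi,p)$. Therefore
$$h\,\mu(w)=1-\theta(r-hw)=\theta(hw).$$
So for large $N$ the replacement preserves the value under $(\theta,\mu)$ as well. If $P(\theta)=P(\phi)$, the two pairs thus have the same tight mixed solutions. If $\theta=\phi$, the last display gives $\mu=p$. □

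## 7 Conclusion.

The facet theorems of [6] follow from two observations about a competing valid function. Nonnegativity makes it constant along the kernel of an aggregation. When the gradients form a simplex, identity (2) determines it up to a scalar and a linear term. The second observation works in every dimension, and it replaces the topological and linear-algebraic parts of the proof of the $(n+1)$-slope theorem. A natural next question is which other indecomposable polytopes occur as convex hulls of the gradients of minimal functions, and whether they give useful facets.

## References

Result numbers for [2], [3], [4] and [11] refer to the arXiv versions, and those for [6] to the preprint dated January 6, 2006.

[1] A. Basu, M. Conforti, and M. Di Summa, *A geometric approach to cut-generating functions*, Math. Program. **151** (2015), 153–189. arXiv:1701.06692.

[2] A. Basu, M. Conforti, M. Di Summa, and J. Paat, *Extreme functions with an arbitrary number of slopes*, Math. Program. **172** (2018), 303–327. arXiv:1701.06700.

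[3] A. Basu, R. Hildebrand, and M. Köppe, *Light on the infinite group relaxation*, parts I and II, 4OR **14** (2016). arXiv:1410.8584.

[4] A. Basu, R. Hildebrand, M. Köppe, and M. Molinaro, *A $(k+1)$-slope theorem for the $k$-dimensional infinite group relaxation*, SIAM J. Optim. **23** (2013), 1021–1040. arXiv:1109.4184.

[5] G. Cornuéjols and M. Molinaro, *A 3-slope theorem for the infinite relaxation in the plane*, Math. Program. **142** (2013), 83–105.

[6] S. S. Dey and J.-P. P. Richard, *Facets of two-dimensional infinite group problems*, Math. Oper. Res. **33** (2008), 140–166.

[7] S. S. Dey and J.-P. P. Richard, *Relations between facets of low- and high-dimensional group problems*, Math. Program. **123** (2010), 285–313. Preprint, Optimization Online, May 2007.

[8] R. E. Gomory and E. L. Johnson, *Some continuous functions related to corner polyhedra*, parts I and II, Math. Program. **3** (1972), 23–85 and 359–389.

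[9] R. E. Gomory and E. L. Johnson, *T-space and cutting planes*, Math. Program. **96** (2003), 341–375.

[10] E. L. Johnson, *On the group problem for mixed integer programming*, Math. Program. Study **2** (1974), 137–179.

[11] M. Köppe and Y. Zhou, *Facets, weak facets, and extreme functions of the Gomory–Johnson infinite group problem*, arXiv:1911.06199 (2019).

[12] G. C. Shephard, *Decomposable convex polyhedra*, Mathematika **10** (1963), 89–95.
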